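# Exploration time versus coverage loss in multi-agent estimation with the Gaussian kernel: sharp bounds for small variance thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that cover a convex polygon according to an unknown, positive and Lipschitz sensory function. They take noisy measurements at their own positions and can reach any point in one step. As in the algorithm of Carron et al., exploration stops when the posterior variance, computed here with the Gaussian kernel, is everywhere at most $\epsilon$. We determine how fast and how cheaply this can be done as $\epsilon\to0$ with $N$ fixed. The least number of measurements is asymptotic to $M=\sigma^2n^2/(2\epsilon)$, where $\sigma^2$ is the noise variance and $n=\log(1/\epsilon)/\log\log(1/\epsilon)$. If exploration may last $S>1$ times the minimum, with $S$ fixed, the least cumulative coverage loss is asymptotic to $\Lambda_N(S)M$, where $\Lambda_N(S)$ is the value of a linear program. We prove that $\Lambda_N(S)$ has order $N^{-1/4}+\log(eS)/S$, uniformly in $N$ and $S$, and we compute its limit as $N\to\infty$. The first term is caused by the edges of the polygon and the second by its corners. Independent random steps, as in the example of Carron et al., are slower than the optimum by a factor of order $n^2$.

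## I. Introduction

Teams of mobile sensors often have to serve a region while they are still mapping it. The two tasks compete, since a vehicle measures only where it stands and the best places for serving need not be the best places for learning.

When the demand is known, the classical approach is to compute a centroidal Voronoi partition by Lloyd's method [2], [3]. Unknown demand was treated parametrically in [4]. Carron, Todescato, Carli, Schenato and Pillonetto [1] use Gaussian regression and two phases. In Phase I the agents take random steps, biased toward the estimated centroids and along the gradient of the posterior variance. When the maximum of that variance falls below a threshold, Phase II runs Lloyd's method on the estimate. It is proved in [1] that Phase I terminates. Its duration, and the coverage it gives up, are not quantified.

Later work established convergence for other communication architectures [5] and upper bounds on regret as the horizon grows [6], [7]. The greedy sampling bound in [7] reaches a variance threshold $\epsilon$ with $O(\epsilon^{-1}\log^3(1/\epsilon))$ measurements. The same stopping criterion appears in informative path planning [8]–[10], where tours are approximately optimized but there is no coverage objective. To our knowledge, the optimal trade-off between the duration of Phase I and its coverage loss has not been determined.

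This paper determines it for the Gaussian kernel, which is the one used in the experiments of [1], in the limit of small thresholds. The domain is a convex polygon and the sensory function is positive and Lipschitz. We count loss in wasted agent-steps, so that an agent which leaves its post for one measurement wastes about one unit. With $n$ and $M$ as in the abstract, the results for fixed $N$ and $S$ are as follows. The implied constants do not depend on $N$ or $S$.

| Controller | Duration | Loss |
|---|---|---|
| Independent random steps as in [1] | $\asymp n^2M/N$ | $\gtrsim n^2M$ |
| Any controller | $\ge(1-o(1))M/N$ | see next row |
| Best controller with slack $S>1$ | $\le SM/N$ | $\asymp\left(N^{-1/4}+\frac{\log(eS)}{S}\right)M$ |

Thus a large coordinated team can explore for a small fraction of a unit per required measurement, but the fraction cannot go below order $N^{-1/4}$. That floor is reached only when $S$ is at least of order $N^{1/4}\log N$. The reason is that the stopping rule forces the measurements to dominate a fixed density which blows up at the boundary, where agents are useless for coverage.

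Several ingredients are known. The density is the equilibrium measure of pluripotential theory. Its role in polynomial designs was established in [11], [12], and related necessary conditions for sampling are in [13]. The spacing of exactly optimal quantizers is studied in [16], [17]; we need a stability version valid for every configuration. Translating a whole configuration at random is the idea behind dithered quantization [21] and the floating crystal [22]. Our limit $N\to\infty$ follows the usual localization argument of quantization theory [18], [20].

Section II collects the tools, and Section III states the problem. Section IV describes the algorithm. Section V proves the bounds, and Section VI evaluates them on the square. After the conclusions, an Appendix proves the preliminary lemmas.

## II. Mathematical preliminaries

Let $\mathcal X\subset\mathbb R^2$ be a compact convex polygon with nonempty interior, and let $\mu:\mathcal X\to\mathbb R_{>0}$ be Lipschitz. Let
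$$K(q,q')=\lambda\, e^{-\|q-q'\|^2/(2r_0^2)},$$
and let $\sigma^2>0$ be the noise variance. Positive constants $c,C$ may change from line to line and may depend on $\mathcal X,\mu,K,\sigma$, but never on $N$, $S$ or $\epsilon$. We write $|\cdot|$ for the area of a set or the mass of a measure, and we identify densities with measures. The norm $\|\cdot\|_\infty$ is taken over $\mathcal X$.

### A. Coverage function

For $\mathbf x\in\mathcal X^N$ put $d(q,\mathbf x)=\min_i\|q-x_i\|$ and
$$H(\mathbf x)=\int_{\mathcal X}d(q,\mathbf x)^2\mu(q)\,dq,\qquad H_N=\min_{\mathcal X^N}H,\qquad \ell(\mathbf x)=\frac{H(\mathbf x)}{H_N}-1,\qquad h=N^{-1/2}.$$
This is the standard cost of [3]. The formula in [1] replaces each agent by the centroid of its cell. The two have the same minimum and agree at centroidal configurations. Our lower bounds concern the standard cost, which charges for where the agents actually are.

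Let $\gamma=5/(18\sqrt3)$. For a square $Q$, the minimum of $\int_Qd^2$ over sets of $k$ points is at least $\gamma|Q|^2/k$, and is asymptotic to this value as $k\to\infty$ [19]. Moreover [18],
$$NH_N\to\gamma Z^2,\qquad Z=\int_{\mathcal X}\sqrt\mu. \tag{1}$$
In particular $H_N\asymp1/N$.

**Lemma 1.** There are constants $A>0$ and $0<\delta\le\operatorname{diam}\mathcal X$ such that, for every $N$:

(a) every optimal configuration satisfies $d(q,\mathbf x)\le Ah$ on $\mathcal X$;

(b) from every $\mathbf x\in\mathcal X^N$ one can discard at most $CN\ell(\mathbf x)$ agents so that the open discs $B(x_i,\delta h)$ around the others are disjoint and contained in $\mathcal X$.

### B. Posterior variance

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. For a finite measure $\xi$ on $\mathcal X$ define
$$\|f\|_\xi^2=\|f\|_{\mathcal H}^2+\sigma^{-2}\int f^2d\xi,\qquad V_\xi(q)=\sup_{f\in\mathcal H\setminus\{0\}}\frac{f(q)^2}{\|f\|_\xi^2}.$$
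When $\xi$ counts the measurement locations, the posterior covariance is the reproducing kernel for $\|\cdot\|_\xi$, so $V_\xi$ is the posterior variance. We call $\xi$ *admissible* if $\max_{\mathcal X}V_\xi\le\epsilon$. Throughout, $0<\epsilon<e^{-e}$ and
$$n=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)},\qquad M=\frac{\sigma^2n^2}{2\epsilon}.$$

Put $g(q)=e^{-\|q\|^2/(2r_0^2)}$. Let $\mathcal P_k$ be the space of products $gP$, with $P$ a polynomial of degree at most $k$. Its dimension is $D_k=\binom{k+2}2$.

**Lemma 2.** Fix $\theta>0$, put $k=\lfloor\theta n\rfloor$, and let $\epsilon\to0$.

(a) If $\theta<1$, then, uniformly over admissible $\xi$ and $f\in\mathcal P_k$,
$$\|f\|_\infty^2\le(1+o(1))\,\epsilon\sigma^{-2}\int f^2d\xi.$$

(b) Let $\theta>1$, and fix $N$ and $\eta>0$. Let $\nu$ be a probability measure with $\|f\|_\infty^2\le B\int f^2d\nu$ on $\mathcal P_k$, where $B\le n^5$. Let $\xi$ be a sum of at most $n^5/\epsilon$ independent random counting measures, each with at most $N$ points. If
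$$\mathbb E\xi\ge(1+\eta)\sigma^2B\nu/\epsilon,$$
then $\xi$ is admissible with probability $1-o(1)$, uniformly in $\nu$ and in the law of $\xi$.

### C. Equilibrium measure

We use two published results. First, by the Kiefer–Wolfowitz theorem [15], there is a probability measure $\nu_k$ on $\mathcal X$ such that
$$\|f\|_\infty^2\le D_k\int f^2d\nu_k\qquad\text{for all }f\in\mathcal P_k. \tag{2}$$

Second, let $\Delta(\mathbf z)$ be the absolute Vandermonde determinant of $\mathbf z\in\mathcal X^{D_k}$ for polynomials of degree at most $k$. By [11, Theorem C and §0.4], there is a probability measure $w=w_{\mathcal X}$, the *equilibrium measure*, such that
$$\Delta(\mathbf z_k)\ge e^{-o(kD_k)}\max\Delta\quad\Longrightarrow\quad\text{the empirical measure of }\mathbf z_k\text{ tends weakly to }w. \tag{3}$$
It transforms naturally under affine maps. On $[0,1]^2$ it has the density [14]
$$w(u,v)=\frac1{\pi^2\sqrt{u(1-u)\,v(1-v)}}. \tag{4}$$

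For a vertex $z$ of $\mathcal X$, let $u,v$ be the distances to the two edge lines through $z$, divided by $\operatorname{diam}\mathcal X$. In these affine *corner coordinates*, $[0,c]^2\subset\mathcal X\subset[0,1]^2$. Put $\phi_z=(uv)^{-1/2}$ on $\mathcal X$. Direct integration gives, for $s\ge1$,
$$|\{\phi_z\ge s\}|\le C\,\frac{\log(es)}{s^2},\qquad\int_{\{\phi_z\ge s\}}\phi_z\asymp\frac{\log(es)}s. \tag{5}$$

**Lemma 3.** (a) Suppose that finite measures satisfying the inequality (2) converge weakly along a sequence $k\to\infty$. Then their limit dominates $w$. In particular, $\nu_k\to w$.

(b) The measure $w$ has a density, and $w\asymp\sum_z\phi_z$ almost everywhere.

## III. Problem Formulation

There are $N$ agents and a base station, with the following capabilities.

- (C1) At each time $t$, agent $i$ measures $\mu(x_{i,t})$ with independent $\mathcal N(0,\sigma^2)$ noise and reports the result.
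- (C2) The base station stores the data and may then send each agent to any point of $\mathcal X$. One-step reachability is also assumed in [1].

The function $\mu$ is fixed, and $K$ enters through the stopping rule. Realizations of a Gaussian field with covariance $K$ are smooth, so the results apply to each positive realization.

A run $\mathbf x_1,\dots,\mathbf x_T$ is *successful* if the counting measure of its $NT$ locations is admissible. Its *loss* is
$$L=N\sum_{t=1}^T\ell(\mathbf x_t).$$
By (1), a small relative excess $\ell$ is about what a large team suffers by losing $N\ell$ agents. This is why we speak of wasted agent-steps.

Let $L^*(\epsilon,N,S)$ be the least loss of a successful run with $T\le SM/N$. It bounds from below every successful trajectory that meets this deadline, even if the controller knows $\mu$.

For a random configuration $\mathbf X$, let $m_{\mathbf X}=\frac1N\sum_i\Pr[X_i\in\cdot\,]$. For a measure $\rho$ with $|\rho|\le1$, and for $S\ge1$, define
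$$\Pi_N(\rho)=\min\{\mathbb E\,\ell(\mathbf X):m_{\mathbf X}\ge\rho\},\qquad\Lambda_N(S)=S\,\Pi_N(w/S).$$
This is a linear program in the law of $\mathbf X$, and the minimum exists by weak compactness. The function $\Pi_N$ is monotone. Mixing laws, and using an optimal configuration with the remaining probability, gives
$$\Pi_N\Big(\sum_j\alpha_j\rho_j\Big)\le\sum_j\alpha_j\Pi_N(\rho_j)\qquad\text{if }\alpha_j\ge0,\ \sum_j\alpha_j\le1. \tag{6}$$

## IV. The algorithm

The following *Formation Exploration* (FE) algorithm replaces Phase I and does not use $\mu$. We make no claim about its computational cost.

> **Algorithm FE.** Choose $1<S'<S$ and $\theta>1$ with $\theta^2S'<S$. Put $T=\lfloor SM/N\rfloor$, $T_0=\lceil\sqrt M\rceil$ and $k=\lfloor\theta n\rfloor$.
>
> 1. **Pilot.** For $T_0$ steps, place the agents independently and uniformly. From the data $(q_j,y_j)$ form $\hat H(\mathbf x)=\frac{|\mathcal X|}{NT_0}\sum_jy_j\,d(q_j,\mathbf x)^2$.
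> 2. **Formation.** Choose a law for $\mathbf X$ that minimizes $\mathbb E\hat H(\mathbf X)$, to within $\epsilon$, subject to $m_{\mathbf X}\ge w/S'$.
> 3. **Adjustment.** Take a Markov kernel that transports $w$ to $\nu_k$ with least mean displacement. Apply it to each $X_i$ with probability $\frac{d(w/S')}{dm_{\mathbf X}}(X_i)$. The result $\mathbf X'$ satisfies $m_{\mathbf X'}\ge\nu_k/S'$.
> 4. **Schedule.** Draw $T-T_0$ independent copies of $\mathbf X'$. Redraw the whole list until it is a successful run, and then execute it.

Step 4 can be checked before any motion, because the variance depends only on the locations.

The next lemma gives two kinds of feasible laws for the linear program. In the first the agents scatter. In the second, part of the team moves rigidly.

**Lemma 4.** (a) $\Pi_N(w)\le C$, and $\Pi_N(\rho)\le C|\rho|$ whenever $|\rho|\le1/2$.

(b) Let $c_0=1/(\pi A^2)$. For $z\in\mathcal X$ and $r\ge h$,
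$$\Pi_N\big(c_0\mathbf 1_{B(z,r)\cap\mathcal X}\big)\le Crh.$$

*Proof.* (a) Draw the agents independently from a law that dominates $c\,dq$. Then $\Pr[d(q,\mathbf X)>s]\le e^{-cNs^2}$, so $\mathbb E\ell\le C$. This applies to $w$. For $\rho\neq0$ it also applies to $\rho/(2|\rho|)+dq/(2|\mathcal X|)$, which we use with weight $2|\rho|$ in (6).

(b) Start from an optimal configuration and draw one vector $U$ uniformly in $B(0,Ah)$. Translate by $U$ all agents within distance $r+Ah$ of $z$, and project them onto $\mathcal X$. Put $\Omega=B(z,r)\cap\mathcal X$. Each point of $\Omega$ is within $Ah$ of the initial position of a translated agent. Hence $m_{\mathbf X}\ge1/(N\pi A^2h^2)=c_0$ on $\Omega$.

Let $d$ and $d'$ be the old and new distance functions. Then $d'\le2Ah$ everywhere, and $d'\le d$ outside $B(z,r+2Ah)$. On $G=\Omega\cap(\Omega+U)$ we have $d'(q)\le d(q-U)$, because projection does not increase distances to points of $\mathcal X$. Since $\mu$ is Lipschitz and $|\Omega|\le Cr$,
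$$\int_Gd'^2\mu\le\int_\Omega d^2(\mu+Ch)\le\int_\Omega d^2\mu+Crh^3.$$
The rest of $B(z,r+2Ah)\cap\mathcal X$ has area at most $Crh$, because $\Omega$ is convex. So $H$ increases by at most $Crh^3$, and $\ell\le Crh$. ∎

## V. Performance limits and optimality of the algorithm

### A. The optimal trade-off

**Proposition 5.** Fix $N$ and $S$, and let $\epsilon\to0$.

(a) If $S<1$, then for small $\epsilon$ no successful run has $T\le SM/N$.

(b) If $S>1$, then $L^*(\epsilon,N,S)/M\to\Lambda_N(S)$.

(c) If $S>1$, then for small $\epsilon$ algorithm FE almost surely succeeds by time $SM/N$. Its loss satisfies $\limsup\mathbb EL/M\le S\,\Pi_N(w/S')$, and this bound tends to $\Lambda_N(S)$ as $S'\uparrow S$.

*Proof.* Take successful runs that meet the deadline along a sequence $\epsilon\to0$. Pad them with optimal configurations to length $\lfloor SM/N\rfloor$, which does not change the loss. Let $\xi_\epsilon$ be the counting measure, and let $\mathbf X_\epsilon$ be the configuration at a uniformly chosen time. Along a subsequence, $\mathbf X_\epsilon$ converges in law to some $\mathbf X$. Then
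$$\xi_\epsilon/M\to S\,m_{\mathbf X},\qquad L/M\to S\,\mathbb E\ell(\mathbf X).$$
Fix $\theta<1$ and put $k=\lfloor\theta n\rfloor$, so that $\sigma^2D_k/\epsilon\sim\theta^2M$. By Lemma 2(a), measures of the form $(\theta^{-2}+o(1))\xi_\epsilon/M$ satisfy (2). Lemma 3(a) gives $Sm_{\mathbf X}\ge\theta^2w$, and letting $\theta\uparrow1$ gives $Sm_{\mathbf X}\ge w$. Comparing masses proves (a). We also obtain $\liminf L^*/M\ge\Lambda_N(S)$.

Now consider FE, with its own parameters $\theta$ and $k$. Given the pilot data, the list in Step 4 has mean counting measure at least $(S/S'-o(1))M\nu_k$. Since $S/S'>\theta^2$, Lemma 2(b) applies with $B=D_k$. Each draw therefore succeeds with probability $1-o(1)$, uniformly in the pilot data.

The functions $d(q,\cdot)^2$ are uniformly Lipschitz on the compact set $\mathcal X^N$. The law of large numbers thus gives $\sup|\hat H-H|\to0$ in probability. So the law chosen in Step 2 has mean excess at most $\Pi_N(w/S')+o(1)$, in probability.

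For fixed $N$, the function $\ell$ is bounded and Lipschitz. Step 3 changes its mean by $o(1)$, because $\nu_k\to w$. Conditioning on success also changes it by $o(1)$. The pilot costs $o(M)$. This proves the bound in (c).

Finally, $\kappa\mapsto\Pi_N(\kappa w)$ is finite and convex on $[0,1]$, hence continuous on $(0,1)$. Letting $S'\uparrow S$ completes (b) and (c). ∎

### B. Dependence on the team size and on the deadline

**Proposition 6.** (a) For all $N\ge1$ and $S\ge1$,
$$c\left(N^{-1/4}+\frac{\log(eS)}S\right)\le\Lambda_N(S)\le C\left(N^{-1/4}+\frac{\log(eS)}S\right).$$

(b) For $S>1$, let $p_S=\max(w/S,\tau\sqrt\mu)$, where $\tau>0$ is chosen so that $\int p_S=1$. Then
$$\Lambda_\infty(S):=\lim_{N\to\infty}\Lambda_N(S)=S\left(\frac1{Z^2}\int_{\mathcal X}\frac\mu{p_S}-1\right).$$

*Proof of (a), lower bound.* Let $m_{\mathbf X}\ge w/S$, and apply Lemma 1(b) to each realization of $\mathbf X$.

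Every agent at distance less than $\delta h$ from the boundary is discarded. By Lemma 3(b), this layer has $w$-measure at least $c\sqrt h$. Hence $CN\,\mathbb E\ell\ge cN\sqrt h/S$, which gives $\Lambda_N(S)\ge cN^{-1/4}$.

Next fix a vertex, write $\phi=\phi_z$, and let $s\ge2$. On the disc of a retained agent, the affine functions $u,v$ are nonnegative, so they are at most twice their values at the centre. A retained agent in $\{\phi\ge s\}$ therefore has its whole disc in $\{\phi\ge s/2\}$. By (5), there are at most $CNs^{-2}\log(es)$ such agents. The expected number of all agents in $\{\phi\ge s\}$ is at least $cN\log(es)/(Ss)$. Thus
$$\mathbb E\ell\ge\Big(\frac c{Ss}-\frac C{s^2}\Big)\log(es).$$
Taking $s$ to be a large constant multiple of $S$ gives $\Lambda_N(S)\ge c\log(eS)/S$.

*Proof of (a), upper bound.* By (6) and Lemma 4(a), $\Lambda_N(S)\le\Pi_N(w)\le C$. This settles bounded $S$. For large $S$, by Lemma 3(b) and (6), it suffices to prove that
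$$\Pi_N(\kappa\phi)\le C\big(\kappa\sqrt h+\kappa^2\log(1/\kappa)\big) \tag{7}$$
for each $\phi=\phi_z$ and all small $\kappa>0$.

Put $s=c_0/(8\kappa)$ and $E=\{\min(u,v)\le h\}\cup\{\phi\ge s\}$. By (5), the mass $\int_E\kappa\phi$ is bounded by the right side of (7). It is at most $1/4$ for small $\kappa$.

Outside $E$ we have $1\le\phi<\min(s,1/h)$. Consider a point outside $E$ with $2^j\le\phi<2^{j+1}$. There $uv\le4^{-j}$ and $u,v>h$, so the point lies in $B(z,r_j)$, where
$$r_j=C\min(1,4^{-j}/h)\ge h.$$
Put $\alpha_j=2^{j+1}\kappa/c_0$, and sum over $j\ge0$ with $2^j\le\min(s,1/h)$. Then $\sum_j\alpha_j\le1/2$ and
$$\kappa\phi\le\tfrac12\,(2\kappa\phi\mathbf 1_E)+\sum_j\alpha_j\,c_0\mathbf 1_{B(z,r_j)\cap\mathcal X}.$$
Apply (6). By Lemma 4(a), the first term costs at most $C\int_E\kappa\phi$. By Lemma 4(b), the others cost at most
$$C\sum_j\alpha_jr_jh\le C\kappa\sum_{j\ge0}\min(2^jh,2^{-j})\le C\kappa\sqrt h.$$
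This proves (7).

*Proof of (b).* Write $\rho=w/S$, $p=p_S$ and $J=\int\mu/p$. By (1), we must show that the least value of $N\,\mathbb EH(\mathbf X)$ under $m_{\mathbf X}\ge\rho$ tends to $\gamma J$. At each point, $p$ minimizes $y\mapsto\mu/y+y/\tau^2$ over $y\ge\rho$. Hence
$$\int\frac\mu{p'}\ge J-\tau^{-2}\Big(\int p'-1\Big)\qquad\text{for every integrable }p'\ge\rho. \tag{8}$$

Consider the half-open squares $Q\subset\mathcal X$ of a grid of small mesh $\eta$. For $f\in L^1$, let $f_\eta$ equal the average of $f$ on each such square, and zero elsewhere. Then $f_\eta\to f$ in $L^1$ as $\eta\to0$.

For the lower bound, let $Q^-$ be the concentric square of side $(1-\eta)\eta$. Each point of $Q^-$ is at least as close to a fixed $\eta^2/2$-net of $Q^-$ as to any agent outside $Q$. If $Q$ contains $k_Q$ agents, it follows that
$$\int_{Q^-}d^2\ge\frac{\gamma|Q^-|^2}{k_Q+C_\eta}.$$
Pass to a subsequence that realizes the lower limit and along which $m_{\mathbf X}(Q)\to m_Q$ for each $Q$. Put $\tilde p=\sum_Q(m_Q/|Q|)\mathbf 1_Q$, so that $\tilde p\ge\rho_\eta$. Jensen's inequality gives
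$$\liminf N\,\mathbb EH\ge\gamma(1-C\eta)\int_{\bigcup Q}\mu/\tilde p.$$
The function $p'=\tilde p+(\rho-\rho_\eta)_+$ dominates $\rho$ and has mass at most $1+o(1)$ as $\eta\to0$. The set outside the squares has area $O(\eta)$, and $p'\ge c/S$ there. So (8) gives $\int_{\bigcup Q}\mu/\tilde p\ge J-o(1)$, as required.

For the upper bound, fix $\theta<1$ and use three groups of agents.

1. In each $Q$, place $k_Q=\lceil\theta N\int_Qp\rceil$ agents optimally for the uniform density. Translate them by a common uniform vector, modulo $Q$.
2. Place at most $C\eta N$ agents on an $h$-net of the set outside the squares.
3. Draw $\lceil N\int(\rho-\theta p_\eta)_+\rceil$ agents with density proportional to $(\rho-\theta p_\eta)_+$.

Since $\int(\rho-\theta p_\eta)_+\le(1-\theta)/S+\|p-p_\eta\|_1$ and $S>1$, at most $N$ agents are used when $\eta$ is small and $N$ is large. Place the remaining agents anywhere. Groups 1 and 3 ensure $m_{\mathbf X}\ge\rho$.

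By Lemma 1(a) applied to $Q$, the pattern in $Q$ has covering radius $r=O(k_Q^{-1/2})$. After translation, a point farther than $r$ from $\partial Q$ is served at least as well as its preimage was. The other points contribute $O(r^3)=o(1/N)$. Using $|Q|^2/\int_Qp\le\int_Q1/p$, we obtain
$$\limsup N\,\mathbb EH\le\gamma\theta^{-1}(1+C\eta)J+C\eta.$$
Let $\eta\to0$ and then $\theta\uparrow1$. ∎

### C. A lower bound for long deadlines

The floor $N^{-1/4}$ does not require $N$ and $S$ to be fixed. The next result allows both to grow as $\epsilon\to0$. For fixed $N$, it covers deadlines that are exponentially long in $n$.

We use the Fejér polynomials
$$F_j(u)=\Big(\frac{\sin j\vartheta}{j\sin\vartheta}\Big)^2,\qquad u=\sin^2\vartheta\in[0,1].$$
They are nonnegative, have degree $j-1$ in $u$, and satisfy
$$1-j^2u\le F_j(u)\le\min\big(1,1/(j^2u)\big). \tag{9}$$

**Proposition 7.** There are $c,C>0$ with the following property. If $S\ge1$ and $n\ge CN^{1/4}\log(eSN)$, then every successful run with $T\le SM/N$ has $L\ge cN^{-1/4}M$.

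*Proof.* Let $\xi$ be the counting measure of the run. Use corner coordinates, and put $t=\delta h/\operatorname{diam}\mathcal X$. Lemma 1(b) gives $\xi(\{u<t\})\le CL$.

Set $j=\lceil2/\sqrt t\rceil\asymp N^{1/4}$, $k=\lfloor n/6\rfloor$ and $b=\lfloor k/j\rfloor$. By hypothesis, $b$ is large. Define the polynomial
$$R(u)=\Pr\big[\mathrm{Bin}(b,F_j(u))\ge b/2\big],$$
which has degree at most $k$ and maps $[0,1]$ into $[0,1]$. By (9) and Hoeffding's inequality, $R\le e^{-b/8}$ on $[t,1]$ and $R\ge1/2$ on $[0,1/(4j^2)]$.

Let $e_1,\dots,e_k$ be the Lagrange polynomials at the Chebyshev nodes $u_i=\sin^2\frac{(2i-1)\pi}{4k}$. Discrete orthogonality of the Chebyshev polynomials gives Fejér's bound $\sum_ie_i^2\le2$ on $[0,1]$.

At least $ck^2/j$ of the points $(u_i,u_{i'})$ lie in $\mathcal X$ and satisfy $u_i\le1/(4j^2)$. For each of them, the function $gR(u)e_i(u)e_{i'}(v)$ belongs to $\mathcal P_{3k}$ and has supremum norm at least $c$. Apply Lemma 2(a) with $\theta=1/2$ and sum over these points:
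$$ck^2/j\le C\epsilon\int R^2d\xi\le C\epsilon\big(L+SMe^{-b/4}\big).$$
Since $k^2/\epsilon\asymp M$, we get $L\ge M\big(cN^{-1/4}-Se^{-b/4}\big)$. The hypothesis makes the second term at most half of the first. ∎

### D. Independent random steps

We now quantify Phase I of [1].

**Assumption 8.** Given the past, the agents draw their steps independently. The direction and length of each step have a joint density that is bounded above and below by fixed positive constants on $[0,2\pi]\times[0,\operatorname{diam}\mathcal X]$. A step that would leave $\mathcal X$ is rejected.

The lower bound and the rejection rule are those of [1]. The upper bound and independence hold for the truncated Gaussian rule in its example, when the dispersions and the law of the step length are fixed and the draws are independent. The bias toward centroids or variance gradients is arbitrary. In this subsection, constants may also depend on the two bounds.

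**Proposition 9.** Under Assumption 8, let $\mathcal T$ be the first time at which the run is successful, and let $L$ be the loss up to that time. For each $\eta>0$ there is $c_\eta>0$ such that, for each $N$ and all small enough $\epsilon$, with probability at least $1-\eta$,
$$c_\eta\,n^2M\le N\mathcal T\le C\,n^2M\qquad\text{and}\qquad L\ge c_\eta\,n^2M.$$

*Proof.* From a position $x$, accepted moves have a density on $\mathcal X$ that lies between a constant $\kappa>0$ and $C/\|q-x\|$.

*Upper bound on $\mathcal T$.* We can realize each move as a fresh uniform point with probability $\kappa|\mathcal X|$, independently across agents and times. Suppose a polynomial $P$ of degree at most $k$ attains its norm at $q_0$. Markov's inequality on segments gives $|P|\ge\|P\|_\infty/2$ on $q_0+(\mathcal X-q_0)/(4k^2)$. Hence $\|f\|_\infty^2\le Ck^4\int_{\mathcal X}f^2$ on $\mathcal P_k$. Apply Lemma 2(b) to the uniform points alone, with $\theta=2$ and $B=Cn^4$. It gives $N\mathcal T\le Cn^2M$ with probability tending to one.

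*Lower bound on $\mathcal T$.* Let $\pi_t$ be the law of one agent at time $t$, and let $G(x,dq)=C\|q-x\|^{-1}dq$ on $\mathcal X$. Then
$$\pi_{t+1}\le\pi_tG+(1-\kappa|\mathcal X|)\pi_t.$$
So $\bar\pi=\sum_{t\le T}\pi_t$ satisfies $\bar\pi\le C(\pi_1+\bar\pi G)$. The kernel $G$ has bounded mass, $G^2$ has a logarithmic singularity, and $G^3$ has a bounded density. Iterating three times shows that $\bar\pi$ is at most $CT\,dq$ plus a measure of mass $C$.

Take $f=gF_j(u)F_j(v)$ with $j=\lfloor n/4\rfloor$. By (9), $\|f\|_\infty\asymp1$ and $\int_{\mathcal X}f^2\le Cn^{-4}$. By Lemma 2(a), success requires $\int f^2d\xi\ge c/\epsilon$. Taking expectations,
$$\Pr[\mathcal T\le T]\le C\epsilon N(1+Tn^{-4}).$$
For $T=\lfloor c'n^2M/N\rfloor$, with $c'=c'(\eta)$ small, this is eventually below $\eta/2$.

*Loss.* Consider one step, conditionally on the past. Let $Y=CN\ell(\mathbf X)$ be the bound in Lemma 1(b). Let $W$ count the agents at distance less than $\delta h$ from another agent. A discarded agent is this close to at most one retained agent, so $W\le2Y$.

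The discs of radius $\delta h$ around the agents other than $i$ cover an area of at least $\pi\delta^2h^2(N-1-Y)$ in $\mathcal X$. Agent $i$ is independent of them, and its law dominates $\kappa\,dq$. Summing over $i$,
$$2\,\mathbb EY\ge\mathbb EW\ge\kappa\pi\delta^2(N-1-\mathbb EY).$$
Thus $\mathbb E\ell\ge c$ for $N\ge2$. For $N=1$ the same holds, because the agent lands within $\delta$ of the boundary with probability at least $c$.

For fixed $N$, the function $\ell$ is bounded. By the martingale law of large numbers, the first $T=\lfloor c'n^2M/N\rfloor$ steps lose at least $cNT/2$ with probability tending to one. Combining the three estimates proves the claim. ∎

For comparison, FE with $S=2N^{1/4}\log(eN)$ and $S'$ close to $S$ finishes sooner for all small $\epsilon$. Its expected loss is smaller than the bound above by a factor of order at least $n^2N^{1/4}$.

## VI. An explicit example

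Take $\mathcal X=[0,1]^2$, the domain simulated in [1], with $\mu\equiv1$. Then $w$ is given by (4), $p_S=\max(w/S,\tau)$, and
$$\Lambda_\infty(S)=S\int\frac{(p_S-1)^2}{p_S}.$$

As $S\downarrow1$, we have $p_S\to w$ in $L^1$, with $1/p_S$ bounded. Therefore
$$\Lambda_\infty(S)\to\int\frac1w-1=\frac{\pi^4}{64}-1\approx0.522.$$
In this limit, a large team that explores in minimum time must exceed the optimal coverage cost by about 52% on average, and need not exceed it by more.

As $S\to\infty$, we have $1-\tau=O(S^{-2}\log S)$ by (5), so the region $\{p_S<1\}$ is negligible. From (4), $|\{w>s\}|\sim8\log s/(\pi^4s^2)$. Hence
$$\Lambda_\infty(S)\sim S\int_1^\infty(1-y^{-2})\,|\{w>Sy\}|\,dy\sim\frac{16}{3\pi^4}\,\frac{\log S}S.$$

## VII. Conclusions

For the Gaussian kernel and a positive Lipschitz sensory function on a convex polygon, we have determined how far the exploration phase of [1] can be improved as the variance threshold tends to zero. Compared with independent random steps, its duration can be cut by a factor of order $n^2$ and no more. With slack $S$, the best loss per required measurement has order $N^{-1/4}+\log(eS)/S$.

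The matching controller is centralized and moves agents without a speed limit. Its guarantee is asymptotic in $\epsilon$ for fixed $N$ and $S$. Efficient distributed versions, and upper bounds in the joint regime of Proposition 7, remain open.

## Appendix: proofs of the preliminary lemmas

### A. Proof of Lemma 1

Suppose a point of $\mathcal X$ is at distance $r$ from the nearest agent. Adding an agent there lowers $H$ by at least $cr^4$, as one sees by integrating over the disc of radius $r/4$. We first prove the known estimate (cf. [17])
$$ck^{-2}\le H_k-H_{k+1}\le Ck^{-2}. \tag{10}$$
The lower bound holds because $k$ points have covering radius at least $ck^{-1/2}$.

For the upper bound, take $k+1$ optimal agents. Let $a_i$ be the area of cell $i$, let $E_i$ be its cost, and let $s_i$ be the distance from agent $i$ to the nearest other agent. We have $\sum a_i=|\mathcal X|$ and $\sum E_i\le C/k$. Also $\sum s_i^2\le C$, since the discs $B(x_i,s_i/2)$ are disjoint. For some $i$, each of $a_i,E_i,s_i^2$ is at most four times its average. Removing this agent raises $H$ by at most $E_i+2\|\mu\|_\infty a_is_i^2\le Ck^{-2}$.

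Part (a) follows, since the covering radius $r$ of an optimal configuration satisfies $cr^4\le H_N-H_{N+1}\le Ch^4$.

For (b), (10) gives constants $c_1\le C_1$ such that, whenever $j,k\ge0$ and $N+j-k\ge1$,
$$H_{N+j-k}\ge H_N+(c_1k-C_1j)h^4. \tag{11}$$
We modify $\mathbf x$ in three steps.

*Step 1.* While some point is farther than $Rh$ from all agents, add an agent there. Choose the constant $R$ so that each addition gains at least $C_1h^4$. The process stops after $j$ additions.

*Step 2.* Keep a maximal subfamily with mutual distances at least $2\delta_1h$, and discard the other $k$ agents. The cell of a discarded agent has area at most $\pi R^2h^2$. On it, $d^2$ grows by at most $((R+2\delta_1)^2-R^2)h^2$. Choose $\delta_1\le\min(R/2,\operatorname{diam}\mathcal X)$ so small that $H$ grows by at most $c_1kh^4/2$.

*Step 3.* Each cell now has area at least $c_2h^2$ and diameter at most $4Rh$. For any edge line, at least half of the area of the cell is therefore farther than $c_2h/(8R)$ from that line. Since $\mu$ is bounded above and below, the centroid of the cell is at distance at least $2\delta h$ from the boundary, for a constant $\delta\le\delta_1$.

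Let $k'$ agents be at distance less than $\delta h$ from the boundary. Move each of them to its centroid, keeping the partition fixed. Each move gains the mass of the cell times the squared displacement, which is at least $c_3h^4$.

The final configuration has $N+j-k$ agents, and its cost is at most
$$H(\mathbf x)+\big(-C_1j+c_1k/2-c_3k'\big)h^4.$$
Comparing with (11) gives
$$(c_1k/2+c_3k')h^4\le H(\mathbf x)-H_N,$$
so $k+k'\le CN\ell(\mathbf x)$. The original agents that were neither discarded nor moved have the required discs. ∎

### B. Proof of Lemma 2

By [23], $\mathcal H$ consists of the functions $f=g\sum_\beta a_\beta q^\beta$ with
$$\|f\|_{\mathcal H}^2=\lambda^{-1}\sum_\beta r_0^{2|\beta|}\beta!\,a_\beta^2<\infty.$$
For $k=\lfloor\theta n\rfloor$, Stirling's formula gives $C^{\pm k}k!=\epsilon^{-\theta+o(1)}$.

(a) The coefficients of a polynomial of degree at most $k$ are bounded by $C^k$ times its supremum norm. This follows by expanding it in Chebyshev polynomials on a square inside $\mathcal X$. Thus, on $\mathcal P_k$,
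$$\|f\|_{\mathcal H}^2\le C^kk!\,\|f\|_\infty^2=o(1/\epsilon)\|f\|_\infty^2.$$
Substitute this in the admissibility inequality $\|f\|_\infty^2\le\epsilon\|f\|_\xi^2$.

(b) Let $f_k\in\mathcal P_k$ be the truncation of $f\in\mathcal H$. By Cauchy–Schwarz, $\|f-f_k\|_\infty^2\le C^k\|f\|_{\mathcal H}^2/k!$. With $\bar\xi=\mathbb E\xi$, we get
$$\|f\|_\infty\le\sqrt B\,\|f\|_{L^2(\nu)}+(1+\sqrt B)\|f-f_k\|_\infty\le\sqrt{\frac\epsilon{1+\eta}}\,\frac{\|f\|_{L^2(\bar\xi)}}\sigma+o(\sqrt\epsilon)\|f\|_{\mathcal H}.$$
Hence $\max V_{\bar\xi}\le\epsilon/(1+\eta/2)$ for small $\epsilon$.

Give $\mathcal H$ the norm $\|\cdot\|_{\bar\xi}$. Evaluation at $q$ is represented by a vector $\psi_q$ of squared norm $V_{\bar\xi}(q)\le\epsilon$. The operator $\Sigma=\sigma^{-2}\int\psi_q\otimes\psi_q\,d\xi$ is a sum of at most $n^5/\epsilon$ independent terms, each of Hilbert–Schmidt norm at most $N\epsilon/\sigma^2$. Therefore
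$$\mathbb E\|\Sigma-\mathbb E\Sigma\|_{HS}^2\le n^5N^2\epsilon/\sigma^4\to0.$$
Since $\|f\|_\xi^2=\|f\|_{\bar\xi}^2+\langle f,(\Sigma-\mathbb E\Sigma)f\rangle_{\bar\xi}$, with probability $1-o(1)$ we have $V_\xi\le(1+\eta/2)V_{\bar\xi}\le\epsilon$ on $\mathcal X$. ∎

### C. Proof of Lemma 3

Part (a) is a form of [11, Theorem C], and the comparison principle in (b) is classical [14]. We derive both from (3).

(a) Let $\nu$ be the measure of index $k$ in the sequence, and put $D=D_k$. Take an orthonormal basis $f_1,\dots,f_D$ of $\mathcal P_k$ in $L^2(\nu)$. Inequality (2) says that $\sum_if_i^2\le D$ on $\mathcal X$.

Put $\Phi(\mathbf z)=\det(f_i(z_j))^2$, and draw $\mathbf z$ from the probability measure $\Phi\,\nu^{\otimes D}/D!$. Its mean empirical measure is
$$D^{-1}\sum_if_i^2\,\nu\le\nu. \tag{12}$$
Hadamard's inequality gives $\Phi\le D^D$ on $\mathcal X^D$. The masses $|\nu|$ are bounded, so for a small constant $t>0$,
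$$\Pr[\Phi\le(tD)^D]\le\frac{(tD|\nu|)^D}{D!}\le(et|\nu|)^D\to0.$$
Now $\Phi$ is a constant multiple of $\Delta^2\prod_jg(z_j)^2$, and $g$ is bounded above and below on $\mathcal X$. Hence $\Delta(\mathbf z)\ge c^D\max\Delta$ with probability tending to one.

By (3), the empirical measure of $\mathbf z$ tends to $w$ in probability. Passing to the limit in (12) proves the domination. A probability measure that dominates $w$ equals $w$, so $\nu_k\to w$.

(b) Suppose $\mathcal X$ is a finite union of convex polygons $P_j$. The sum of their Kiefer–Wolfowitz measures satisfies (2) on $\mathcal X$, so part (a) gives
$$w_{\mathcal X}\le\sum_jw_{P_j}.$$
Every triangle is a union of three parallelograms. By (4), the equilibrium measure of every convex polygon therefore has a density.

If $P\subset P'$ are convex polygons, triangulate the closure of $P'\setminus P$. The same inequality then gives
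$$w_{P'}\le w_P\quad\text{almost everywhere on }P. \tag{13}$$

Comparing $\mathcal X$ with the enclosing parallelogram $[0,1]^2$ in corner coordinates gives $w\ge c\phi_z$ for each vertex $z$.

For the upper bound, apply (13) and (4) to a small parallelogram inside $\mathcal X$. Near an interior point, choose one centred at that point, which gives $w\le C$. Near a point in the relative interior of an edge $\{u=0\}$, choose one with a side on that edge centred at the point, which gives $w\le Cu^{-1/2}$. Near a vertex, choose $[0,c]^2$, which gives $w\le C(uv)^{-1/2}$. Compactness yields $w\le C\sum_z\phi_z$. ∎
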